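# Absolute Expediency and Proportional Imitation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Morales' (2002) characterisation of expedient imitation. A decision maker with a completely mixed strategy over finitely many actions sees his own action and payoff and those of one other individual. Payoffs lie in $[0,1]$, and he may move probability only between the two observed actions. His expected payoff rises in every non-trivial environment and every population state if and only if the probability moved is a positive multiple of the payoff difference, where the multiple depends only on the two actions. Sufficiency follows from a sum of squares, and necessity from one division of polynomials. The proof covers common and independent events together and does not use Morales' continuity assumption.

## 1 Introduction

One way to choose among models of learning is to ask which rules perform well whatever the decision problem. *Absolute expediency* is a requirement of this kind: the decision maker should expect to earn more tomorrow than today, unless all his actions are equally good. The notion comes from Lakshmivarahan and Thathachar (1973). Börgers, Morales and Sarin (2004) study it for an agent who sees only his own payoff.

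Morales (2002) lets the agent also observe one member of a population, and shows that the expedient imitative rules are those which respond in positive proportion to the payoff difference. The closest precedent is Schlag (1998), who obtains proportional imitation in a model where the whole population revises its choices.

Morales' proof has five stages. A perturbation argument, which uses continuity of the rule, shows that expediency implies an auxiliary property called unbiasedness. A first family of environments gives linearity in the received payoff. A second shows that the slope does not depend on the sampled payoff. A third gives the sign of the slope. The converse is then proved by induction on the number of distinct expected payoffs.

In this paper, we replace the first four stages by one observation. Suppose that the received and the sampled payoff are independent lotteries. The expected transfer of probability is then a polynomial in the probabilities of their prizes. Expediency makes it change sign with the difference of the two means, so that difference divides it, and a count of degrees shows that the quotient is constant. The fifth stage is replaced by writing the expected gain as a sum of squares.

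Several ingredients have earlier sources. Testing a rule on a population which plays a single strategy is Morales' device. The sum of squares has a counterpart in Schlag (1998), and Oyarzun (2014) characterises expedient individual learning by writing the expected gain as a quadratic form. The algebra is the ordinary factor theorem; Aznag et al. (2026) use polynomial divisibility in a similar spirit in peer prediction. Our necessity argument is also related to Fishburn's (1982) result that a skew-symmetric bilinear utility is unique up to scale, although no skew-symmetry is assumed here. None of these results is used below. Our contribution is the division argument which finds the dependence of the rule on both payoffs at once.

Section 2 describes the model and Section 3 defines expediency. Section 4 states and explains the results, and Section 5 closes the paper. The Appendix gives the proofs in full.

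## 2 Framework

The model is that of Morales (2002). There is a fixed finite set $S$ of at least two strategies, and $\Delta(S)$ denotes the set of probability distributions on $S$.

**Definition 1** *An* environment *consists of a probability space $(\Omega,\mu)$ of states of Nature and a measurable payoff function $\pi:S\times\Omega\to[0,1]$.*

As in Morales' proofs, the set of states may vary with the environment.

Today the decision maker draws his strategy from a given $\sigma\in\Delta(S)$.

**Assumption 1.** *$\sigma(s)>0$ for all $s\in S$.*

He also observes one other individual, whose strategy is drawn from a *population state* $\theta\in\Delta(S)$. The two draws are independent of each other and of Nature. Write $X_s=\pi(s,e)$ for his own payoff if he plays $s$, and $Y_t=\pi(t,e')$ for the observed payoff if the other individual plays $t$. The states $e$ and $e'$ both have distribution $\mu$, and one of the following conditions is in force.

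(a) *Common Events Condition*: $e=e'$.

(b) *Independent Events Condition*: $e$ and $e'$ are independent.

**Definition 2** *A* learning rule *is a measurable function $L:S\times[0,1]\times S\times[0,1]\to\Delta(S)$.*

Here $L(s,x,t,y)$ is tomorrow's mixed strategy after playing $s$, receiving $x$, and seeing $t$ earn $y$. Morales requires $L$ to be continuous in payoffs. We ask only for measurability, so that expectations are defined.

**Assumption 2.** *The rule is* imitative: *$L(s,x,t,y)(r)=\sigma(r)$ whenever $r\notin\{s,t\}$.*

## 3 Expediency

Let $\pi_s=\mathrm E[X_s]=\mathrm E[Y_s]$ be the expected payoff of $s$. An environment is *trivial* if all the $\pi_s$ are equal. Given an environment and a population state, the expected change in the probability of a strategy $r$ is

$$f(r)=\sum_{s,t\in S}\sigma(s)\theta(t)\,\mathrm E\big[L(s,X_s,t,Y_t)(r)-\sigma(r)\big],$$

and the expected gain in payoff is

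$$g=\sum_{r\in S}f(r)\,\pi_r .$$

**Definition 3** *A rule is* expedient *if $g>0$ in every non-trivial environment and every population state.*

**Definition 4** *A rule is* unbiased *if $f(r)=0$ for all $r\in S$ in every trivial environment and every population state.*

Unbiasedness plays no part in our proof of the theorem. We define it in order to recover Morales' own formulation.

## 4 Expedient Imitative Rules

An imitative rule changes nothing when $s=t$. When $s\neq t$, it moves the possibly negative amount of probability

$$D_{st}(x,y)=L(s,x,t,y)(s)-\sigma(s)$$

from $t$ to $s$. This changes the expected payoff by $(\pi_s-\pi_t)D_{st}(x,y)$. Averaging over ordered pairs $(s,t)$ and over payoffs gives, under either condition,

$$g=\sum_{s\neq t}\sigma(s)\theta(t)\,(\pi_s-\pi_t)\,\mathrm E\big[D_{st}(X_s,Y_t)\big].\tag{1}$$

**Definition 5** *An imitative rule is* proportional *if there are numbers $\mathcal B(s,t)$ such that*

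$$D_{st}(x,y)=\mathcal B(s,t)(x-y)\qquad\text{for all } s\neq t \text{ and all } x,y\in[0,1].$$

*It is* positive *if it is proportional and $\mathcal B(s,t)>0$ for all $s\neq t$.*

**Theorem 1** *Let Assumptions 1 and 2 hold. Under either the Common or the Independent Events Condition, a rule is expedient if and only if it is positive.*

**Remark 1** *Positive rules exist. A choice of positive coefficients defines a rule with values in $\Delta(S)$ exactly when $\mathcal B(s,t)\le\min\{\sigma(s),\sigma(t)\}$ for all $s\neq t$.*

The idea can be read from equation (1). Each term contains a difference of means multiplied by an expected transfer. For a positive rule, this product is a positive multiple of a square. Conversely, a suitable environment isolates any one term, and expediency makes its two factors change sign together. We show that they can do so only if one is a constant multiple of the other.

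The saving comes from letting both payoffs be random. Comparing a lottery with a sure payoff $y$, as Morales first does, yields a slope which may depend on $y$, and a further argument must remove that dependence. We use a lottery over $0,1,x$ and a lottery over $0,1,y$. The payoff pairs $(x,y)$ and $(1,0)$ then occur in the same polynomial, which identifies the slope directly as $D_{st}(1,0)$.

The same argument also describes the unbiased rules.

**Proposition 1** *Let Assumptions 1 and 2 hold. Under either condition, a rule is unbiased if and only if it is proportional.*

**Remark 2** *Morales' Theorem 1 says that an unbiased imitative rule is expedient exactly when it is positive. It is the restriction of Theorem 1 above to continuous unbiased rules. Proposition 1 above gives his Proposition 2. Together the two results show that expedient imitative rules are unbiased, which is the imitative case of his Proposition 1.*

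## 5 Conclusion

We have derived Morales' characterisation from the identity (1) and a single family of environments with nine states. In that family the received and the sampled payoff are independent even under common events, so the two conditions need no separate treatment. The argument varies probabilities and holds payoffs fixed. For this reason continuity of an expedient imitative rule need not be assumed: it is part of the conclusion.

## 6 Appendix

**Proof of Theorem 1.**

*Sufficiency:* For a positive rule, $\mathrm E[D_{st}(X_s,Y_t)]=\mathcal B(s,t)(\pi_s-\pi_t)$, so (1) becomes

$$g=\sum_{s\neq t}\sigma(s)\theta(t)\,\mathcal B(s,t)\,(\pi_s-\pi_t)^2 .$$

No term is negative. Choose $t$ with $\theta(t)>0$. In a non-trivial environment some $s$ has $\pi_s\neq\pi_t$, and the corresponding term is positive by Assumption 1. Hence $g>0$.

*Necessity:* Let the rule be expedient, and fix $s\neq t$ and $x,y\in[0,1]$. Put

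$$(x_0,x_1,x_2)=(0,1,x),\qquad (y_0,y_1,y_2)=(0,1,y).$$

Take the states $(i,j)\in\{0,1,2\}^2$ with probabilities $p_iq_j$, where $p_0=1-p_1-p_2$ and $q_0=1-q_1-q_2$. In state $(i,j)$, strategy $s$ pays $x_i$ and every other strategy pays $y_j$. Let $\theta(t)=1$. Under either condition $X_s$ and $Y_t$ are independent, so (1) reads $g=\sigma(s)\,mF$, where

$$m=\pi_s-\pi_t=p_1+xp_2-q_1-yq_2,\qquad F=\sum_{i,j}p_iq_j\,D_{st}(x_i,y_j).$$

Regard $m$ and $F$ as polynomials in $(p_1,p_2,q_1,q_2)$, and let $U\subset\mathbb R^4$ be the open set on which all six $p_i,q_j$ are positive. By expediency, $F$ has the sign of $m$ at every point of $U$ where $m\neq0$. At a point of $U$ where $m=0$, arbitrarily small changes in $p_1$ give $m$ either sign. Since $F$ is continuous,

$$F=0\quad\text{at every point of } U \text{ where } m=0.\tag{2}$$

As $m$ is monic of degree one in $p_1$, division gives $F=Qm+R$, where $Q$ and $R$ are polynomials and $R$ does not involve $p_1$. For any $p_2,q_2\in(0,\frac15)$ and $q_1\in(\frac25,\frac35)$, solving $m=0$ gives $p_1\in(\frac15,\frac45)$, and hence a point of $U$. By (2), $R$ vanishes on this open box. So $R$ is the zero polynomial, and $F=Qm$ identically.

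In the variables $(p_1,p_2)$, $F$ has degree at most one and $m$ has degree exactly one. Degrees add under multiplication, so $Q$ does not involve these variables. The same holds for $(q_1,q_2)$. Thus $Q$ is a constant.

Evaluating $F=Qm$ at $(p_1,p_2,q_1,q_2)=(1,0,0,0)$ gives $Q=D_{st}(1,0)$. Evaluating it at $(0,1,0,1)$ then gives

$$D_{st}(x,y)=D_{st}(1,0)\,(x-y).\tag{3}$$

The first of these two points is a non-trivial environment with $g=\sigma(s)D_{st}(1,0)$, so $D_{st}(1,0)>0$. Since $s,t,x,y$ were arbitrary, the rule is positive, with $\mathcal B(s,t)=D_{st}(1,0)$. ■

**Proof of Proposition 1.**

*Sufficiency:* For a proportional rule in a trivial environment, every expected transfer $\mathcal B(s,t)(\pi_s-\pi_t)$ is zero. Hence $f(r)=0$ for all $r$.

*Necessity:* Use the environments and the population state of the preceding proof. Only $t$ is ever sampled, so the probability of $s$ changes only when $s$ is played, and $f(s)=\sigma(s)F$. The environment is trivial when $m=0$, so an unbiased rule satisfies (2). Equation (3) was derived from (2) alone, and therefore the rule is proportional. ■

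## References

[1] Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M. and B. Waggoner, Sample Complexity of Peer Prediction, (2026), arXiv:2608.16838.

[2] Börgers, T., Morales, A. J. and R. Sarin, Expedient and Monotone Learning Rules, *Econometrica* 72 (2004), 383-405.

[3] Fishburn, P. C., Nontransitive Measurable Utility, *Journal of Mathematical Psychology* 26 (1982), 31-67.

[4] Lakshmivarahan, S. and M. Thathachar, Absolutely Expedient Learning Algorithms for Stochastic Automata, *IEEE Transactions on Systems, Man and Cybernetics* 3 (1973), 281-286.

[5] Morales, A. J., Absolute Expediency and Imitative Behaviour, (January 2002), working paper, centrA and University of Malaga.

[6] Oyarzun, C., A Note on Absolutely Expedient Learning Rules, *Journal of Economic Theory* 153 (2014), 213-223.

[7] Schlag, K., Why Imitate, and if so, How? A Boundedly Rational Approach to Multi-Armed Bandits, *Journal of Economic Theory* 78 (1998), 130-156.
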